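# r-Path Subsets of Acyclic Networks: Efficient Counting for Fixed r and Applications to Planar Performability Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ball, Hagstrom and Provan computed in polynomial time the total weight of the arc sets contained in two source-sink paths of an acyclic graph. They did the same for two arc-disjoint paths of a source-sink planar $k$-flow graph, and left both problems open for $r\ge3$ paths. We solve both for every fixed $r$. The first takes $O(|E|^{3r-1})$ time in any acyclic graph. The second takes $O(|E|k^{2r})$ time in any planar $k$-flow graph, whether or not the terminals share a face. If the graph is also source-sink planar, both bounds fall to $O(|E|^r)$, which for $r=2$ lowers the exponent from five to two. For fixed $r$, we obtain polynomial algorithms for the performability of $r$-critical planar flow and PERT networks. We also show that the exponent must grow linearly with $r$ under the Exponential Time Hypothesis, and that without the $k$-flow assumption the source-sink planar two-disjoint-path problem is #P-hard.

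AMS Subject Classification 90B25

Keywords: paths, enumeration, performability, PERT, flow, poset width, planar graph

## 1 Introduction

Spare capacity is expensive, so a network is often given just enough of it to survive a prescribed number $r$ of failures. Such a network also survives many larger sets of failures, provided they are favorably placed. Its reliability is the total probability of all the tolerable sets, and there may be exponentially many of them even when $r=1$.

We study this probability in two models of Ball, Hagstrom and Provan [3, 4]. In both, the arcs of a directed graph $G=(V,E,s,t)$ fail independently, and arc $e$ operates with probability $p_e>0$.

**THRESHOLD FLOW PROBLEM**

**Given:** $G$, the vector $\boldsymbol p$, and a demand $f$.

**Stochastic model:** Operating arcs have capacity one and failed arcs have capacity zero.

**To find:** The probability $RF(G,\boldsymbol p,f)$ that $f$ units can be sent from $s$ to $t$.

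**THRESHOLD PROJECT SCHEDULING PROBLEM**

**Given:** An acyclic $G$, the vector $\boldsymbol p$, nominal task times $\boldsymbol a$, and a deadline $d$.

**Stochastic model:** Arc $e$ has length $a_e$ if it operates and $a_e+1$ if it fails.

**To find:** The probability $RP(G,\boldsymbol a,\boldsymbol p,d)$ that no $(s,t)$-path is longer than $d$.

An instance minimally designed to survive $r$ failures is called *$r$-critical*. The paper [3] relates these instances to weighted counts of two collections:

1. the *$r$-path subsets*, which are the arc sets covered by $r$ paths from $s$ to $t$;
2. the *$r$-disjoint-path subsets*, for which the covering paths must be arc-disjoint.

That paper solves the case $r=1$. The sequel [4] solves the 2-path problem in acyclic graphs in $O(|E|^5)$ time and sketches a refinement to $O(|V|^4|E|)$. It also solves the 2-disjoint-path problem in source-sink planar $k$-flow graphs in $O(|V|^5)$ time. Provan [14] showed that the latter problem is #P-hard in nonplanar $k$-flow graphs.

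Section 5.1 of [4] lists both problems as open for fixed $r\ge3$, and we know of no later solution. Among related results, Dyer and Müller [9] count the chains of a poset, which corresponds to $r=1$. Ando [2] and Amarilli, Monet and Sagar [1] compute path-length probabilities in graphs of bounded treewidth. The graphs considered here have unbounded treewidth.

We settle both open problems, remove the requirement that $s$ and $t$ share a face, and speed up the planar algorithms. The bounds are as follows, with constants depending on $r$. The planar bounds of [4] assume $|E|=O(|V|)$.

| Problem | Acyclic graphs allowed | [4], $r=2$ | This paper, fixed $r$ |
|---|---|---|---|
| $r$-path | all | $O(\lvert V\rvert^4\lvert E\rvert)$ | $O(\lvert E\rvert^{3r-1})$ |
| $r$-path | source-sink planar | $O(\lvert V\rvert^5)$ | $O(\lvert E\rvert^r)$ |
| $r$-disjoint-path, $r$-critical flow | source-sink planar $k$-flow | $O(\lvert V\rvert^5)$ | $O(\lvert E\rvert k^{r-1})$ |
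| $r$-disjoint-path, $r$-critical flow | planar $k$-flow | not treated | $O(\lvert E\rvert k^{2r})$ |
| $r$-critical scheduling | source-sink planar | $O(\lvert V\rvert^5)$ | $O(\lvert E\rvert^r)$ |
| $r$-critical scheduling | planar | not treated | $O(\lvert E\rvert\lvert V\rvert^{3r+1})$ |

The first row gives no speedup at $r=2$. Its gain is the extension to all fixed $r$.

Section 2 collects background. Sections 3 and 4 treat the $r$-path and $r$-disjoint-path problems. Section 5 gives the faster source-sink planar algorithms, and Section 6 treats planar scheduling. Section 7 proves two hardness results, and Section 8 reviews what remains open.

## 2 Background Material

### 2.1 Graph Preliminaries

A *network* is an acyclic directed graph $G=(V,E,s,t)$, possibly with parallel arcs, in which every node and arc lies on an $(s,t)$-path. Nodes and arcs on no such path do not affect our problems and can be deleted. A network is *source-sink planar* if it has a plane embedding with $s$ and $t$ on the outer face. It is a *$k$-flow graph* if $s$ has outdegree $k$ and every node other than $s,t$ has equal indegree and outdegree.

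We write $S+e$ and $S-e$ for insertion and deletion of an element. For arcs $e,e'$, write $e\preceq e'$ if some path begins with $e$ and ends with $e'$. This is a partial order, and we regard an arc as comparable with itself. A *$j$-antichain* is a set of $j$ pairwise incomparable arcs. The *width* of a set is the size of its largest antichain. Put

$$L[A]=\{e\mid e\preceq a\text{ for some }a\in A\},\qquad U[A]=\{e\mid a\preceq e\text{ for some }a\in A\},$$

and $U(A)=U[A]\setminus A$. A set $D$ is a *lower set* if $L[D]=D$. For an antichain $A$ we have $L[A]\cap U[A]=A$.

Number the nodes topologically as $s=v_0,\dots,v_n=t$, and let $V_i=\{v_0,\dots,v_i\}$. For $i<n$, the *front* $\Phi_i$ is the set of arcs leaving $V_i$. Both $V_i$ and its complement induce connected subgraphs. In a plane network, $\Phi_i$ is therefore dual to a simple cycle. Traversing this cycle with $V_i$ on the right orders $\Phi_i$ circularly.

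**Lemma 2.1** *In a plane network, for $0<i<n$, the arcs entering $v_i$ are consecutive in $\Phi_{i-1}$. The circularly ordered front $\Phi_i$ is obtained by replacing them with the arcs leaving $v_i$.*

**Proof:** Contract $V_{i-1}$ to a node $a$ and $V\setminus V_i$ to a node $b$, and delete loops. This preserves both circular orders. If no arc joins $a$ to $b$, the claim is trivial. Otherwise the arcs from $a$ to $b$ divide the sphere into regions, and $v_i$ lies in one of them together with all its arcs. ∎

If $G$ is source-sink planar, draw an auxiliary arc from $s$ to $t$ in the outer face. Breaking each circular order at this arc orders the front from left to right. The auxiliary arc splits the outer face into a left face $s^*$ and a right face $t^*$, and plays no further part.

Let $\lambda(e)$ and $\rho(e)$ be the faces to the left and right of $e$. The arcs $(\lambda(e),\rho(e))$ form the *dual* $G^D$, a source-sink planar network with terminals $s^*,t^*$. Two distinct arcs are comparable in exactly one of $G$ and $G^D$ (see [4, Section 2.1]).

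An inner face *opens* at a node if it lies between consecutive leaving arcs, and *closes* there if it lies between consecutive entering arcs. We let $t^*$ open at $s$ and close at $t$. Every inner face opens somewhere. The number of such openings is $\sum_{v\ne t}(\operatorname{outdeg}v-1)=|E|-|V|+1$, which is the number of inner faces. Hence a face that has closed never reappears in a front.

### 2.2 Critical Threshold Problems and Path Problems

We take the structural characterizations of [3] as definitions. A flow instance is *$r$-critical* if $G$ is a $k$-flow graph with $k=f+r$. A scheduling instance is *$r$-critical* if all $(s,t)$-paths have nominal length $d-r$. We assume $r\ge1$ throughout, and $r\le k$ for disjoint paths in a $k$-flow graph.

Let $\mathcal C^r(G)$ and $\mathcal D^r(G)$ be the collections of $r$-path subsets and $r$-disjoint-path subsets. Dilworth's theorem [7] says that a set is a union of $r$ chains exactly when its width is at most $r$. Thus $\mathcal C^r(G)$ consists of the arc sets of width at most $r$.

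A nonnegative integer flow of value $j$ in a network is a sum of $j$ paths. In a $k$-flow graph, the complement of a 0/1 flow of value $j$ is a 0/1 flow of value $k-j$. In such a graph, therefore, the following are equivalent:

- $S\in\mathcal D^r(G)$;
- $S$ lies in a 0/1 flow of value at most $r$;
- the arcs outside $S$ can carry $k-r$ units.

An $r$-critical project meets its deadline exactly when no path contains more than $r$ failed arcs. If $G$ is source-sink planar, this says that the failed set has width at most $r$ in $G^D$.

### 2.3 The Failure-Odds Norm

Following [4], put $w_e=(1-p_e)/p_e$ and

$$\|\mathcal C\|=\sum_{S\in\mathcal C}\prod_{e\in S}w_e,\qquad \mathcal C\cdot\mathcal C'=\{S\cup S'\mid S\in\mathcal C,\ S'\in\mathcal C'\}.$$

An expression in $\cup$ and $\cdot$ is *enumerative* if its unions join disjoint collections and its products join disjoint sets. Its norm is then found by adding and multiplying norms. For $r$-critical instances, Section 2.2 gives the identities of [3, 4]:

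$$RF=\|\mathcal D^r(G)\|\prod_e p_e,\qquad RP=\|\mathcal C^r(G^D)\|\prod_e p_e. \tag{1}$$

The second requires $G$ to be source-sink planar.

Running times count arithmetic operations and table accesses. Every table entry below is a multilinear polynomial in the $w_e$ or the $p_e$, with integer coefficients of polynomial length. For fixed $r$ and rational data, the bit complexity is therefore polynomial too.

## 3 The r-Path Problem

In this section $G$ is any network. The recursion of [4] splits a set at its highest incomparable pair, above which only a chain remains. For larger $r$, the part above the highest antichain has no such simple form. We count that part by inserting one arc at a time and subtracting the sets that the new arc spoils. Subtracting bad events classified by an extreme cut is an idea used by Provan and Ball [15] for two-terminal reliability.

### 3.1 Recursion

Add a set $A^s$ of $r$ artificial arcs into $s$ and a set $A^t$ of $r$ artificial arcs out of $t$, all with $w_e=1$. In this section $E$ includes them. Part (a) of the next lemma is due to Dilworth [8].

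**Lemma 3.1** *(a) A set $W$ of width $j$ contains a unique $j$-antichain $B$ such that every $j$-antichain of $W$ lies in $L[B]$. We call $B$ the highest antichain of $W$.*

*(b) Let $B$ be a $j$-antichain in an arbitrary set $W$. Then $W$ has width $j$ and highest antichain $B$ if and only if*

1. *$W\subseteq L[B]\cup U[B]$;*
2. *$W\cap L[B]$ has width $j$;*
3. *$B$ is the only antichain of size at least $j$ in $W\cap U[B]$.*

**Proof:** For antichains $K,B$, let $K\wedge B$ and $K\vee B$ be the sets of minimal and maximal elements of $K\cup B$. Each element of $K\cup B$ belongs to one of these antichains, and each element of $K\cap B$ belongs to both. Hence

$$|K\wedge B|+|K\vee B|\ge|K|+|B|.$$

(a) If $K$ and $B$ are $j$-antichains of $W$, the inequality shows that $K\vee B$ is one too. Also $L[K\vee B]=L[K]\cup L[B]$. So it suffices to choose $B$ with $L[B]$ maximal. Uniqueness holds because $L[B]$ determines $B$.

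(b) For necessity, conditions 1 and 2 follow from the width, and condition 3 follows from $L[B]\cap U[B]=B$. For sufficiency, let $K\subseteq W$ be an antichain with $|K|\ge j$. Condition 1 gives $K\wedge B\subseteq L[B]$ and $K\vee B\subseteq U[B]$. Condition 2 and the inequality give $|K\vee B|\ge|K|$. Condition 3 then gives $K\vee B=B$. Thus $|K|=j$ and $K\subseteq L[B]$. ∎

We use three collections. For an $r$-antichain $B$, let

$$\mathcal M(B)=\{S\mid A^s\cup B\subseteq S\subseteq L[B],\ S\text{ has width }r\}.$$

Then $\|\mathcal M(A^s)\|=1$ and $\|\mathcal M(A^t)\|=\|\mathcal C^r(G)\|$. For an antichain $A$ and a lower set $D$, let

$$\mathcal H(A,D)=\{T\subseteq D\cap U(A)\mid A\text{ is the only antichain of size at least }|A|\text{ in }A\cup T\}.$$

This collection is closed under taking subsets. It equals $\{\emptyset\}$ when $D\cap U(A)=\emptyset$, and in particular when $A=\emptyset$. Finally, for an antichain $C\subseteq U[A]$ with $|C|=|A|-1$, let

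$$\mathcal J(A,C)=\{T\in\mathcal H(A,L[C])\mid C\subseteq A\cup T\}.$$

We shall twice use the following observation.

($*$) If $T\in\mathcal H(A,D)$ and $C\subseteq A\cup T$ is an antichain of size $|A|-1$, then every $y\in T$ is comparable with an element of $C$.

Indeed, otherwise $C+y$ would be a second antichain of size $|A|$.

**Proposition 3.2** *Let $B\ne A^s$ be an $r$-antichain, and fix $x\in B$. Then*

$$\mathcal M(B)=\bigcup_A\{\{x\}\}\cdot\mathcal M(A)\cdot\mathcal J(A,B-x)$$

*is an enumerative expression, where $A$ ranges over the $r$-antichains with $A\subseteq L[B]-x$ and $B\subseteq U[A]$.*

**Proof:** Let $S\in\mathcal M(B)$. Each arc of $A^s$ precedes all arcs outside $A^s$, so $x\notin A^s$ and $S-x$ still has width $r$. Let $A$ be its highest antichain. Each element of $B$ is comparable with an element of $A$, since $S$ has width $r$. The elements of $B$ are maximal in $S$, so $B\subseteq U[A]$.

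By Lemma 3.1, $S-x$ is the disjoint union of $S'=(S-x)\cap L[A]\in\mathcal M(A)$ and a set $T\in\mathcal H(A,E)$. We have $B-x\subseteq A\cup T$. By ($*$) and the maximality of the elements of $B$, we get $T\subseteq L[B-x]$. Thus $T\in\mathcal J(A,B-x)$.

Conversely, take $A$ in the stated range, $S'\in\mathcal M(A)$ and $T\in\mathcal J(A,B-x)$. The sets $S'$, $T$, $\{x\}$ are disjoint, and their union $S$ satisfies $A^s\cup B\subseteq S\subseteq L[B]$. By Lemma 3.1(b), $S-x$ has width $r$ and highest antichain $A$. In particular, $S$ determines $A$.

Suppose $S$ has an $(r+1)$-antichain. It must be $K+x$ for an $r$-antichain $K\subseteq S-x$. Choose $a\in A$ with $a\prec x$. Since $S-x$ has width $r$, the arc $a$ is comparable with some $y\in K$. Since $K\subseteq L[A]$, we have $y\preceq a\prec x$, a contradiction. So $S\in\mathcal M(B)$. ∎

The next proposition describes the sets spoiled by a new arc.

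**Proposition 3.3** *Let $A$ be a $j$-antichain, let $D$ be a lower set, and let $x\in U(A)$ be a maximal element of $D$. Then*

$$\{T\in\mathcal H(A,D-x)\mid T+x\notin\mathcal H(A,D)\}=\bigcup_C\mathcal J(A,C)\cdot\mathcal H(C,D-x)$$

*is an enumerative expression, where $C$ ranges over the subsets of $A\cup((D-x)\cap U(A))$ for which $C+x$ is a $j$-antichain.*

**Proof:** First let $T$ be any member of $\mathcal H(A,D-x)$. The arc $x$ is maximal in $A\cup T+x$. This set has width $j$, because a larger antichain would have to be $A+x$, whereas $x\in U(A)$.

Now suppose $T+x\notin\mathcal H(A,D)$, and put $W=A\cup T+x$. Then $W$ has a $j$-antichain other than $A$. Since $W\cap L[A]=A$, the highest antichain of $W$ is not $A$. It therefore has the form $C+x$, with $C$ in the stated range. By ($*$), $T$ is the disjoint union of

$$T_1=T\cap L[C]\quad\text{and}\quad T_2=T\cap U(C),$$

and $T_1\in\mathcal J(A,C)$.

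No element of $C\cup T_2$ is comparable with $x$, because $x$ is maximal and lies above no element of $C$. So if $K\subseteq C\cup T_2$ is an antichain of size at least $j-1$, then $K+x$ is an antichain in $W\cap U[C+x]$. Condition 3 of Lemma 3.1 forces $K=C$. Hence $T_2\in\mathcal H(C,D-x)$.

Conversely, take $C$ in the stated range, $T_1\in\mathcal J(A,C)$ and $T_2\in\mathcal H(C,D-x)$. No element of $U(A)$ lies below an element of $A$, so $T_1\subseteq L[C\setminus A]\subseteq D-x$. Also $T_2\subseteq U(C)\subseteq U(A)$ and $T_1\cap T_2=\emptyset$. Put $T=T_1\cup T_2$, $W=A\cup T+x$ and $B=C+x$.

By the first paragraph, $W_1=A\cup T_1+x$ has width $j$. It contains $B$, so each element of $A$ is comparable with an element of $B$. The elements of $A$ are minimal in $W_1$, so $A\subseteq L[B]$. It follows that

$$W\cap L[B]=W_1,\qquad W\cap U[B]=B\cup T_2.$$

If $K\subseteq B\cup T_2$ is an antichain of size at least $j$, then $K-x=C$ by the choice of $T_2$, and so $K=B$. Lemma 3.1(b) now shows that $B$ is the highest antichain of $W$. In particular, $T$ determines $C$.

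Every antichain of size at least $j$ in $A\cup T$ therefore lies in $W_1-x=A\cup T_1$, and so equals $A$. Thus $T\in\mathcal H(A,D-x)$. The antichain $B$ shows that $T+x\notin\mathcal H(A,D)$. ∎

Write $M,H,J$ for the norms of $\mathcal M,\mathcal H,\mathcal J$.

**Corollary 3.4** *With the hypotheses and ranges of Propositions 3.2 and 3.3,*

$$M(B)=w_x\sum_A M(A)\,J(A,B-x), \tag{2}$$

$$H(A,D)=(1+w_x)\,H(A,D-x)-w_x\sum_C J(A,C)\,H(C,D-x). \tag{3}$$

*In addition,*

$$J(A,C)=\sum_{Y\subseteq C\setminus A}(-1)^{|Y|}\,H(A,L[C]\setminus Y). \tag{4}$$

**Proof:** Equation 2 is immediate. The members of $\mathcal H(A,D)$ that avoid $x$ form $\mathcal H(A,D-x)$. The others are the sets $T+x$ with $T\in\mathcal H(A,D-x)$, except for the $T$ described in Proposition 3.3. This gives Equation 3.

Equation 4 is inclusion-exclusion on the elements of $C\setminus A$ missing from $T$. The set $L[C]\setminus Y$ is a lower set because $Y$ consists of maximal elements of $L[C]$. ∎

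### 3.2 An Efficient Implementation

Number the arcs $e_1,\dots,e_m$ consistently with $\preceq$. We need only the lower sets

$$D=(L[C]\setminus Y)\cap\{e_1,\dots,e_i\},$$

where $C$ is an antichain of size less than $r$ and $Y\subseteq C$. We represent $D$ by the triple $(C,Y,i)$.

**Table 1: r-Path Algorithm**

> **Given:** A network $G$ with weights $w$.
>
> **Output:** $\|\mathcal C^r(G)\|=M(A^t)$.
>
> **Procedure:** Evaluate $M(A^t)$ recursively, storing every value found.
>
> 1. Set $M(A^s)=1$, and use Equation 2 for the other values of $M$.
> 2. Use Equation 4 for $J$, calling $H$ with $i=m$.
> 3. To find $H(A,D)$, return 1 if $i=0$. If $e_i\notin D\cap U(A)$, decrease $i$ by one. Otherwise use Equation 3 with $x=e_i$, representing $D-x$ by decreasing $i$.

**Theorem 3.5** *For fixed $r$ and any acyclic $G$, the r-Path Algorithm computes $\|\mathcal C^r(G)\|$ in $O(|E|^{3r-1})$ time.*

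**Proof:** The values are correct by Corollary 3.4, provided the recursion terminates. Equation 2 decreases $|L[B]|$. Each call from one value of $H$ to another decreases

$$(|A|,\ |D\cap U(A)|,\ i)$$

lexicographically. For calls made through $J(A,C)$, this holds because $L[C]\cap U(A)\subseteq D-x$, as in the proof of Proposition 3.3.

There are $O(m^r)$ antichains $A$ and $O(m^r)$ triples. Each value of $H$ needs $O(m^{r-1})$ terms, for a total of $O(m^{3r-1})$. The partial order and all values of $J$ and $M$ cost $O(m^{2r})$, which is no larger. ∎

The proof uses only the partial order, so it also gives the following extension of chain counting.

**Corollary 3.6** *For fixed $r$, the subsets of width at most $r$ of an $m$-element poset can be counted in $O(m^{3r-1})$ time. These are the vertex sets that induce $r$-colorable subgraphs of its incomparability graph.*

## 4 The r-Disjoint-Path Problem

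In this section $G$ is a planar $k$-flow graph, with $s$ and $t$ placed anywhere. We sweep through the fronts and record where a flow covering the failures seen so far can cross the current front. This information can be stored as a short list of circular intervals.

### 4.1 Recursion

Every front has $k$ arcs. Give the arcs of $\Phi_0$ the *positions* $\mathbb Z_k$ in circular order. By Lemma 2.1, the arcs entering $v_i$ occupy a circular interval of positions. Give the same positions, in order, to the arcs leaving $v_i$.

An *interval* will mean a nonempty circular interval, possibly all of $\mathbb Z_k$. Every other interval is *proper* and has a first and a last point.

The sweep begins by *examining* the arcs leaving $s$, one at a time. Then, for $i=1,\dots,n-1$, it *passes* $v_i$ and examines the arcs leaving $v_i$.

Fix a failure set $S$. When the current front is $\Phi_i$, call $Z\subseteq\mathbb Z_k$ *attainable* if there is a set $X$ of arcs with tails in $V_i$ such that

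- $X$ conserves flow at $v_1,\dots,v_i$;
- $X$ contains every examined arc of $S$;
- $X\cap\Phi_i$ occupies exactly the positions $Z$.

Initially all sets are attainable, and $\mathbb Z_k$ always is. Examining an operating arc changes nothing. Examining a failed arc at position $q$ retains just the attainable sets containing $q$. After passing a node with interval $K$, a set $Z'$ is attainable exactly when some previously attainable $Z$ satisfies

$$Z\setminus K=Z'\setminus K,\qquad |Z\cap K|=|Z'\cap K|. \tag{5}$$

Let $\mathcal I$ be a multiset of intervals. A *transversal* of $\mathcal I$ is a choice of distinct representatives, one from each member. Let $\operatorname{Sp}(\mathcal I)$ be the collection of sets containing a transversal. We show that the attainable sets always have this form.

For a position $q$, define $\operatorname{fail}_q(\mathcal I)$ as follows. If no member contains $q$, add the member $\{q\}$. Otherwise write each member containing $q$ as $\{q-\alpha,\dots,q+\beta\}$ with $\alpha,\beta\ge0$, taking $\alpha=\beta=k$ for the whole circle. Choose one member for each coordinatewise minimal pair $(\alpha,\beta)$. List the chosen members as $I_1,\dots,I_\ell$, so that

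$$\alpha_1>\dots>\alpha_\ell,\qquad\beta_1<\dots<\beta_\ell.$$

Replace them by the intervals

$$\{q\},\quad I_1\cup I_2,\quad\dots,\quad I_{\ell-1}\cup I_\ell.$$

For non-nested intervals, this merging is the contraction rule for the multi-path matroids of Bonin and Giménez [5]. We need to allow nesting, so we give a proof.

**Proposition 4.1** $\operatorname{Sp}(\operatorname{fail}_q(\mathcal I))=\{Z\in\operatorname{Sp}(\mathcal I)\mid q\in Z\}$.

**Proof:** This is clear if no member contains $q$. Otherwise, let $Z$ contain $q$ and a transversal of $\mathcal I$. We can arrange that $q$ represents some $I_j$. If $q$ is unused, assign it to $I_1$. If it represents an unchosen member $I$, then $I$ contains some $I_j$, and we exchange their representatives.

Now let $q$ represent $\{q\}$. Use the representative of $I_i$ for $I_i\cup I_{i+1}$ when $i<j$, and for $I_{i-1}\cup I_i$ when $i>j$. This is a transversal of the new multiset within $Z$.

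Conversely, take a transversal of the new multiset, and let $z_i$ represent $I_i\cup I_{i+1}$. Call $z_i$ *left* if it lies in $\{q-\alpha_i,\dots,q\}$. Otherwise it lies in $\{q,\dots,q+\beta_{i+1}\}$, and we call it *right*. Suppose $u$ representatives are left.

The $h$th smallest left index is at least $h$, so its representative lies in $I_h$. The $h$th largest right index is at most $\ell-h$, so its representative lies in $I_{\ell+1-h}$. This represents every $I_i$ except $I_{u+1}$, which receives $q$. ∎

Suppose $\mathcal I$ has a transversal, and two proper members $I\subseteq I'$ have the same first point $a$. Replacing $I'$ by $I'-a$ preserves $\operatorname{Sp}(\mathcal I)$: if $a$ represents $I'$, exchange the two representatives. In particular, $I'-a$ is nonempty. The same holds for last points.

Trim first points and then last points in this way, breaking ties by a fixed rule. The result is *reduced*: its proper members have distinct first points and distinct last points. Define $\operatorname{pass}_K(\mathcal I)$ by reducing $\mathcal I$ and then replacing each member $I$ that meets $K$ by $I\cup K$.

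**Proposition 4.2** *Suppose $\mathcal I$ has a transversal. Then $Z'\in\operatorname{Sp}(\operatorname{pass}_K(\mathcal I))$ if and only if some $Z\in\operatorname{Sp}(\mathcal I)$ satisfies Equation 5.*

**Proof:** We may assume that $\mathcal I$ is reduced. Given such a $Z$, choose a transversal within it. At most $|Z'\cap K|$ members are represented in $K$, and each is enlarged to contain $K$. We can therefore move their representatives into $Z'\cap K$.

Conversely, take a transversal of the enlarged multiset within $Z'$. Representatives outside $K$ belong to the original members. Let $\mathcal A$ consist of the original members whose representatives lie in $K$. Each of them meets $K$, and $|\mathcal A|\le|Z'\cap K|$. It suffices to find a transversal of $\mathcal A$ within $K$, since we can pad it to a subset of $K$ of size $|Z'\cap K|$.

We check Hall's condition. Let $\mathcal A'\subseteq\mathcal A$, and let $N$ be the set of points of $K$ covered by $\mathcal A'$. If $N=K$, then $|\mathcal A'|\le|N|$. Otherwise choose $g\in K\setminus N$. List $K$ from its first point, or from $g$ if $K=\mathbb Z_k$.

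Every member of $\mathcal A'$ avoids $g$ and so is proper. If it meets the part of $K$ after $g$, its first point lies in that part. If not, it meets the part before $g$, and its last point lies there. These points belong to $N$, and they are distinct because $\mathcal I$ is reduced. Hence $|\mathcal A'|\le|N|$. ∎

Start with the empty multiset. Apply $\operatorname{fail}_q$ at each failed arc and $\operatorname{pass}_K$ at each node passed, and call the final result $\mathcal I(S)$.

**Corollary 4.3** *$S\in\mathcal D^r(G)$ if and only if $\mathcal I(S)$ has at most $r$ members.*

**Proof:** By induction, the final attainable sets form $\operatorname{Sp}(\mathcal I(S))$. This collection is nonempty, so its smallest set has size $|\mathcal I(S)|$. That size is also the least value of a 0/1 flow containing $S$. Now apply Section 2.2. ∎

### 4.2 An Efficient Implementation

Let $N(\mathcal I)$ be the norm of the collection of subsets of the examined arcs that lead to $\mathcal I$. Neither operation decreases the number of members, so multisets with more than $r$ members may be discarded.

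**Table 2: r-Disjoint-Path Algorithm**

> **Given:** A planar $k$-flow graph $G$ with weights $w$.
>
> **Output:** $\|\mathcal D^r(G)\|$.
>
> **Procedure:** Begin with the single entry $N(\emptyset)=1$. At each step of the sweep, replace $N$ by a new table $N'$, keeping only multisets with at most $r$ members.
>
> 1. On examining $e$ at position $q$, add each $N(\mathcal I)$ to $N'(\mathcal I)$, and add $w_eN(\mathcal I)$ to $N'(\operatorname{fail}_q(\mathcal I))$.
> 2. On passing a node with interval $K$, add each $N(\mathcal I)$ to $N'(\operatorname{pass}_K(\mathcal I))$.
>
> Return the sum of the final entries.

**Theorem 4.4** *For fixed $r$ and any planar $k$-flow graph $G$, the algorithm computes $\|\mathcal D^r(G)\|$ in $O(|E|k^{2r})$ time.*

**Proof:** Correctness follows from Corollary 4.3. There are at most $k^2$ intervals, so each of the $O(|E|)$ steps handles $O(k^{2r})$ entries.

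Store intervals by their endpoints. While first points are being trimmed, the set of first points only grows, and it has at most $r$ elements. Each member is therefore trimmed at most $r$ times, and likewise for last points. Thus each entry takes time depending only on $r$. ∎

## 5 The Source-Sink Planar Case

Let $G$ be source-sink planar. We treat two cases together: the *path case*, and the *disjoint case*, in which $G$ is also a $k$-flow graph. We attach one canonical covering flow to each set $S$ and count the resulting pairs.

### 5.1 Recursion

A *cover* of $S$ is an integer $(s,t)$-flow $X$ with $X_e\ge\mathbf 1_S(e)$ for all $e$. In the disjoint case we also require $X_e\le1$. Every set has a cover. The sets to be counted are those with a cover of value at most $r$.

We use face potentials, as in Hassin [11]. Integer flows correspond bijectively to integer functions $\pi$ on the faces with $\pi(s^*)=0$, through

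$$X_e=\pi(\rho(e))-\pi(\lambda(e)).$$

The flow has value $\pi(t^*)$. Define a directed graph $R(S,X)$ on the faces, with the following arcs for each $e\in E$:

- $\lambda(e)\to\rho(e)$ if $X_e=\mathbf 1_S(e)$;
- $\rho(e)\to\lambda(e)$ if $X_e=1$, in the disjoint case only.

The next lemma identifies the least element in a lattice of planar flows of the kind studied by Khuller, Naor and Klein [12].

**Lemma 5.1** *Each $S$ has exactly one cover $X$ such that all faces are reachable from $s^*$ in $R(S,X)$. This cover has minimum value.*

**Proof:** The potential of a cover is nonnegative, since it is nondecreasing along each front. Choose a cover minimizing the sum of the face potentials. Suppose the set $U$ of unreachable faces is nonempty, and subtract one from $\pi$ on $U$.

No arc of $R(S,X)$ enters $U$. Hence $X_e$ decreases only where $X_e>\mathbf 1_S(e)$, and in the disjoint case it increases only where $X_e=0$. We obtain a cover with a smaller sum, a contradiction.

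Conversely, suppose all faces are reachable for a cover with potential $\pi$, and let $\pi'$ belong to any cover. Then $\pi'-\pi$ is nondecreasing along every arc of $R(S,X)$, so $\pi'\ge\pi$. This proves both uniqueness and minimality. ∎

To simplify the reachability test, form $R'(S,X)$ by replacing $\lambda(e)\to\rho(e)$ with $s^*\to\rho(e)$ whenever $X_e=0$.

**Proposition 5.2** *For a cover $X$ of $S$, all faces are reachable from $s^*$ in $R=R(S,X)$ if and only if they are in $R'=R'(S,X)$.*

**Proof:** A path from $s^*$ in $R$ gives one in $R'$ by starting at its last replaced arc, if it has any.

For the converse, we first show that no replaced arc lies on a cycle of $R$. In the path case, $R$ is a subgraph of the acyclic graph $G^D$. In the disjoint case, $1-X$ is a flow because $G$ is a $k$-flow graph. Its potential increases along replaced arcs and is constant along all other arcs of $R$.

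If some face is unreachable in $R$, then $R$ has a strong component $U$ that excludes $s^*$ and has no entering arc. A replaced arc with head in $U$ would have its tail in $U$, and so would lie on a cycle. Hence no arc of $R'$ enters $U$ either. ∎

### 5.2 An Efficient Implementation

Two operations on a rooted directed graph preserve whether all nodes are reachable from the root.

- *Absorption.* If there is an arc from the root to $F$, identify $F$ with the root.
- *Elimination.* If a non-root node $F$ has no in-neighbor other than itself, reject. Otherwise join each such in-neighbor to each out-neighbor of $F$, and delete $F$.

For elimination, note that shortcuts preserve reachability of the other nodes, and that $F$ is reachable once all the others are. Both operations remain valid if more arcs arrive later, provided no later arc touches an eliminated node. Later arcs at an absorbed node are attached to the root. Loops and arcs into the root are dropped.

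We choose $S$ and $X$ during the sweep, while maintaining a compressed copy $\Gamma$ of $R'(S,X)$ rooted at $s^*$. A *state* consists of $\Gamma$ and the positive values of $X$ on the current front.

**Table 3: Source-Sink Planar Algorithm**

> **Given:** A weighted source-sink planar network, which in the disjoint case is a $k$-flow graph.
>
> **Output:** $\|\mathcal C^r(G)\|$ in the path case, and $\|\mathcal D^r(G)\|$ in the disjoint case.
>
> **Procedure:** Start with the root alone and weight 1. For $v=v_0,\dots,v_n$, update every state as follows, adding the weights of equal states.
>
> 1. Eliminate the nodes of $\Gamma$ that close at $v$, discarding the state on rejection.
> 2. If $v\ne t$, choose $X$ and $S$ on the arcs leaving $v$ in every way allowed for a cover. Send at most $r$ units out of $s$, and conserve flow elsewhere. Multiply by $w_e$ for each arc put in $S$.
> 3. Insert the faces opening at $v$ and the arcs of $R'$ arising from the arcs leaving $v$. Absorb as long as possible.
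>
> Return the total surviving weight.

**Theorem 5.3** *Fix $r$, and let $G$ be a source-sink planar network whose largest front has $\kappa$ arcs. Then $\|\mathcal C^r(G)\|$ can be computed in $O(|E|\kappa^{r-1})$ time. If $G$ is also a $k$-flow graph, then $\|\mathcal D^r(G)\|$ can be computed in $O(|E|k^{r-1})$ time. Both bounds are $O(|E|^r)$.*

**Proof:** A closed face never reappears, so every elimination is valid. By Lemma 5.1 and Proposition 5.2, each set to be counted survives with exactly one flow, and no other set survives.

If $X_e=0$, then $\rho(e)$ is absorbed when $e$ is handled. The non-root nodes of $\Gamma$ are therefore right faces of front arcs carrying positive flow. There are at most $r$ of them, so each assignment of flow to the front admits only a bounded number of graphs $\Gamma$. Keep the front arcs in $\kappa$ reusable slots, and the state weights in an array of size $O(\kappa^r)$.

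Consider $v\ne s,t$. If a state sends no flow into $v$, the right faces of all arcs entering $v$ are already absorbed. The leaving arcs receive no flow and are not in $S$, and the new faces are absorbed at once. The state and its weight do not change. We therefore visit only the $O(\operatorname{indeg}(v)\,\kappa^{r-1})$ entries that send flow into $v$.

After Step 1, forget which entering arcs carried that flow, retain its amount $u\ge1$, and merge equal entries. Each remaining non-root node of $\Gamma$ is the right face of another positive front arc, or the face immediately right of $v$. So for each $u$ there are $O(\kappa^{r-u})$ merged entries.

Each merged entry has $O(\operatorname{outdeg}(v)^u)$ continuations. Each continuation takes constant time, since faces absorbed at once need not be inserted. As $\operatorname{outdeg}(v)\le\kappa$, the work at $v$ is $O(\deg(v)\,\kappa^{r-1})$. The same bound holds at $s$ and $t$. Sum over the nodes, and note that $\kappa=k$ in a $k$-flow graph. ∎

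## 6 Planar Project Scheduling

When $s$ and $t$ share no face, the dual network in Equation 1 is unavailable. We work instead with the delays at the nodes.

### 6.1 A Signed Expansion

Let $\xi_e$ be the failure indicator of $e$. A *labeling* gives each node a pair $(h(v),\sigma(v))\in\{0,\dots,r\}\times\{0,1\}$, with $h(s)=\sigma(s)=0$.

**Proposition 6.1** *For an $r$-critical scheduling instance,*

$$RP=\sum_{(h,\sigma)}\ \prod_v(-1)^{\sigma(v)}\prod_{e=(u,v)}\Pr[\xi_e\le h(v)-\sigma(v)-h(u)]. \tag{6}$$

**Proof:** The largest number of failed arcs on an $(s,v)$-path is given by the unique solution of

$$h(s)=0,\qquad h(v)=\max_{e=(u,v)}(h(u)+\xi_e).$$

The deadline is met exactly when this solution takes values in $\{0,\dots,r\}$. For a fixed function $h$, the equations at different nodes involve disjoint sets of arcs and are independent. The equation at $v\ne s$ holds with probability

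$$\prod_{e=(u,v)}\Pr[\xi_e\le h(v)-h(u)]-\prod_{e=(u,v)}\Pr[\xi_e\le h(v)-1-h(u)].$$

Multiply over $v$, expand, and sum over $h$. ∎

### 6.2 An Efficient Implementation

**Theorem 6.2** *For fixed $r$, the reliability of an $r$-critical scheduling instance on any planar network can be computed in $O(|E||V|^{3r+1})$ time.*

**Proof:** We may assume $|V|\ge3$. Choose a spanning tree directed away from $s$. Every nonzero term of Equation 6 satisfies $h(v)\ge h(u)+\sigma(v)$ on each tree arc $(u,v)$. Call a labeling, or its restriction to a node set, *admissible* if it satisfies these inequalities. Along a tree path from $s$, an admissible $h$ rises at most $r$ times, and $\sigma$ can be 1 only at a rise. Such a path therefore has $O(|V|^r)$ admissible labelings.

We use a standard tree decomposition (see Eppstein [10]). Triangulate the underlying simple plane graph. Give each triangle the bag formed by the three tree paths from $s$ to its corners. Join two triangles when they share a non-tree edge. By planar duality, these adjacencies form a tree.

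Both ends of every arc lie in some bag. The bags containing $v$ belong to the triangles with a corner in the subtree rooted at $v$. These triangles are connected: a walk around that subtree, from one side of its parent edge to the other (or all the way around if $v=s$), visits them all and crosses only non-tree edges.

There are $O(|V|)$ bags, each with $O(|V|^{3r})$ admissible labelings. Assign each factor of Equation 6 to one bag containing its nodes, and process the bags from the leaves upward. For each admissible labeling of a bag, multiply its factors by the matching entries received from its children. Then sum over the labels of nodes absent from the parent bag, and pass the resulting table upward.

A labeling is admissible exactly when it is admissible in every bag, so the total at the root is Equation 6. Each bag labeling costs $O(|E|)$ time. ∎

## 7 Limits on Efficient Counting

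Both reductions below use polynomial interpolation, as in Valiant [16]. Any nonnegative rational weight $w_e$ is available by taking $p_e=1/(1+w_e)$.

### 7.1 Dependence on r

Under the Exponential Time Hypothesis (ETH), no algorithm decides in time $g(r)N^{o(r)}$, for any computable $g$, whether an $N$-node graph has an independent set of size $r$ [6]. We reduce from this problem using signed planar crossings, a device familiar from holographic algorithms [17].

**Theorem 7.1** *Assume ETH. For no computable $g$ can $\|\mathcal C^r(G)\|$ be computed in time $g(r)\nu^{o(r)}$ on source-sink planar networks, where $\nu$ is the input length. The same holds for $\|\mathcal D^r(G)\|$ on source-sink planar $k$-flow graphs, and for both $r$-critical threshold problems on source-sink planar networks.*

**Proof:** Give arcs signs, and give a 0/1 flow the product of the signs of its arcs. A *gate* has input nodes $a,b$, each with one entering arc, and output nodes $a',b'$, each with one leaving arc. It has negative arcs $(a,a')$ and $(b,b')$ along its two sides. Between them are positive arcs $(a,c)$, $(b,c)$, $(c',a')$, $(c',b')$, and a *core* from $c$ to $c'$.

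We use two cores. In both, the signed number of ways to carry one unit is 1. Let $\theta$ be the signed number of ways to carry two units.

- The first core has $c=c'$, so $\theta=1$.
- The second consists of three parallel arcs with signs $+,+,-$, followed by five with signs $+,+,+,-,-$. Here $\theta=(-1)(-2)=2$.

A single unit leaves a gate on its own side with total weight $-1+1=0$, and on the other side with weight 1. Two units pass with total weight $1-2+\theta$. Thus each gate exchanges its two lines. When both lines are occupied, the first core contributes 0 and the second contributes 1.

Let $H$ be a graph with $N\ge r$ nodes. Start $N$ lines at $s$, labeled by these nodes. Reverse their order using $\binom N2$ gates on adjacent lines, exchanging labels at each gate, and end the lines at $t$. Arcs outside gates are positive. Each pair of labels meets once. Use the first core if the pair is an edge of $H$, and the second otherwise. The signed number of 0/1 flows of value $r$ is then the number of independent $r$-sets of $H$.

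Number the nodes of this network topologically as $v_0,\dots,v_n$. Subdivide each arc $(v_i,v_j)$ into $j-i$ arcs, one inheriting its sign and the rest positive. In the resulting network $G$, every $(s,t)$-path has $n$ arcs. The members of $\mathcal C^r(G)$ of size $rn$ are therefore exactly the 0/1 flows of value $r$.

Give positive arcs weight $z$ and negative arcs weight $yz$. Then $\|\mathcal C^r(G)\|$ is a polynomial in $y,z$, which can be recovered from its values at $1\le y,z\le|E|+1$. Its coefficient of $z^{rn}$, evaluated at $y=-1$, counts the independent $r$-sets. The reduction takes polynomial time and preserves $r$, which proves the first claim.

For the disjoint problem, choose an $(s,t)$-path through each arc of $G$, and add up $r$ copies of each chosen path. This gives a flow $\phi$ with $r\le\phi_e\le r|E|$. Replace $e$ by $\phi_e$ parallel arcs, one of weight $w_e$ and the rest of weight zero. The result $G'$ is a source-sink planar $k$-flow graph with $k=r|E|$. Any $r$ paths of $G$ lift to disjoint paths that use the distinguished copy of every arc they cover. Conversely, paths of $G'$ project to paths of $G$. Hence $\|\mathcal D^r(G')\|=\|\mathcal C^r(G)\|$.

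Equation 1 transfers the bound to threshold flow. For scheduling, use the network $G^D$, with task times equal to differences of topological numbers. All its source-sink paths have the same length, and we set the deadline $r$ units higher. By Section 2.1, the tolerable failure sets are then the members of $\mathcal C^r(G)$. ∎

### 7.2 The k-Flow Assumption

Provan [13] proved that computing the probability of an operating $(s,t)$-path, under independent arc failures, is #P-hard for acyclic source-sink planar graphs.

**Theorem 7.2** *Computing $\|\mathcal D^2(G)\|$ is #P-hard on source-sink planar networks when $G$ is not required to be a $k$-flow graph.*

**Proof:** Let $H$ be a network in Provan's problem, with failure odds $w_e$. Using its ordered fronts, draw $H$ in the plane with all arcs rising. On each arc $e$, mark off a short subarc $(u_e,v_e)$. Choose these subarcs in disjoint ranges of height that avoid the heights of the nodes.

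Draw a rising curve $Q$ from $s$ to $t$ that avoids the other nodes and passes immediately left of every marked subarc. Polynomially many crossings with $H$ suffice. Make each crossing a node. Beside $(u_e,v_e)$, mark off an arc $(x_e,y_e)$ of $Q$ with two new nodes, and add the arcs $(x_e,u_e)$ and $(v_e,y_e)$. The result $G$ is a source-sink planar network.

Let $Q_0$ consist of the arcs of $Q$ other than the arcs $(x_e,y_e)$. We claim that, for $F\subseteq E(H)$,

$$Q_0\cup\{(x_e,u_e)\mid e\in F\}\in\mathcal D^2(G)\iff H-F\text{ has an }(s,t)\text{-path}.$$

Let $Q_F$ be the path that follows $Q$ but takes the detour $x_e,u_e,v_e,y_e$ for each $e\in F$. It covers the set on the left and is arc-disjoint from every path of $H-F$. This proves one direction.

Conversely, let a 0/1 flow of value two contain that set. The only arc entering $x_e$ and the only arc leaving $y_e$ both belong to $Q_0$. By conservation, the flow therefore uses either $(x_e,y_e)$ and neither added arc, or the whole detour and not $(x_e,y_e)$. It thus contains $Q_{F'}$ for some $F'\supseteq F$. Removing this path leaves a unit flow in the subdivision of $H$ that avoids $(u_e,v_e)$ for all $e\in F'$. This gives a path in $H-F$, proving the claim.

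Give the arcs of $Q_0$ weight $z$, each $(x_e,u_e)$ weight $w_e$, and all other arcs weight zero. Interpolate to find the coefficient of $z^{|Q_0|}$ in $\|\mathcal D^2(G)\|$. By the claim, this coefficient times $\prod_{e\in E(H)}p_e$ is the reliability of $H$. ∎

## 8 Summary and Further Challenges

### 8.1 Computational Complexity

The weighted path problems now stand as follows.

- For fixed $r$, the $r$-path problem is polynomial in all acyclic graphs (Theorem 3.5).
- For fixed $r$, the $r$-disjoint-path problem is polynomial in all planar $k$-flow graphs (Theorem 4.4).
- If these graphs are source-sink planar, both problems take $O(|E|^r)$ time (Theorem 5.3). Under ETH, the exponent cannot be $o(r)$ (Theorem 7.1).
- The 2-disjoint-path problem becomes #P-hard if either planarity [14] or the $k$-flow assumption (Theorem 7.2) is dropped.

We have not determined the best constant multiplying $r$ in the exponent. In particular, we do not know whether $|E|^{r+O(1)}$ time is possible for the $r$-path problem in every acyclic graph.

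### 8.2 Application to Performability Analysis

Equation 1 and Theorems 4.4 and 6.2 show that, for every fixed $r$, both $r$-critical threshold problems can be solved exactly in polynomial time on planar networks. On source-sink planar networks, Equation 1 and Theorem 5.3 give $O(|E|^r)$ time. A design that tolerates two failures can thus be evaluated in quadratic time, and one that tolerates three in cubic time.

Two extensions remain to be studied. One is to flow networks embedded in a fixed surface, where a front need not have a single circular order. The other is to nearly critical flow networks, in which a few nodes have unequal indegree and outdegree.
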